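\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\prune}{\ensuremath{\mathtt{Prune}}}
\newcommand{\reweight}{\ensuremath{\mathtt{Reweight}}}
\newcommand{\extract}{\ensuremath{\mathtt{Extract}}}
\newcommand{\decompose}{\ensuremath{\mathtt{Decompose}}}
\newcommand{\algbox}[1]{\vskip 0.15in\noindent\fbox{\begin{minipage}{6.2in}#1\end{minipage}}\vskip 0.15in}

\begin{document}

\title{Spectral Decomposition of Graphs Without the Cheeger Loss}
\author{Claude}
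\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of a graph survives when its vertices are partitioned into sets that induce subgraphs of normalized spectral gap at least $\lambda$. Decomposing by conductance and applying Cheeger's inequality keeps an $n^{-O(\sqrt{\lambda})}$ fraction of the edges. We prove that, for $\lambda$ below an absolute constant, every weighted graph on $n$ vertices has such a partition that keeps a fraction
\[
\exp\bigl(-O(\lambda\ln n+\ln^{3/2}(1/\lambda))\bigr)
\]
of its edge weight. For $\lambda\ge(\ln\ln n)^{3/2}/\ln n$ this is $n^{-O(\lambda)}$. We show that this is best possible up to the constant in the exponent, even if the parts are only required to have conductance $\lambda$.

We also prove that, for every fixed $\delta>0$, the edges of every large unweighted graph can be partitioned into subgraphs of spectral gap at least $(\ln n)^{-1-\delta}$ so that each vertex lies in polylogarithmically many of them. The exponent $1$ is optimal; the decomposition of Spielman and Teng has exponent $2$.

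Our decompositions can be found in randomized polynomial time, counting operations on real numbers. We do not improve on Spielman and Teng when a single vertex partition must keep a constant fraction of the edges.
\end{abstract}

\section{Introduction}

Many graph algorithms first break their input into well-connected pieces and then treat each piece separately. For random walks, sampling and linear equations, the relevant measure of connectivity is the \emph{spectral gap}, the second-smallest eigenvalue of the normalized Laplacian. Following Spielman and Teng~\cite{ST}, we call a partition of the vertices a \emph{$\lambda$-spectral decomposition} if every part is a single vertex or induces a subgraph of spectral gap at least $\lambda$. We call the fraction of the edge weight that lies inside the parts its \emph{yield}.

Spielman and Teng proved that every graph has an $\Omega(1/\log^2 n)$-spectral decomposition of yield $1/2$. Repeating this on the edges between parts divides all the edges among subgraphs of gap $\Omega(1/\log^2 n)$, with each vertex in $O(\log n)$ of them. This is the structure behind their proof that spectral sparsifiers of nearly-linear size exist.

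The square comes from Cheeger's inequality. One first obtains parts of conductance $\phi$, and then concludes that their gap is at least $\phi^2/2$. For $\phi\ge 1/\log n$ the first step can be done with yield $n^{-O(\phi)}$, so this route reaches gap $\lambda$ with yield $n^{-O(\sqrt\lambda)}$. Each of the two steps is tight by itself. We show that their composition is not.

\begin{theorem}[Spectral Decomposition]\label{thm:main}
There are absolute constants $C$ and $\lambda_0>0$ such that the following hold for every weighted graph with $n$ vertices and at least one edge.
\begin{itemize}
\item[(M.1)] For every $\lambda\in(0,\lambda_0]$, there is a $\lambda$-spectral decomposition of yield at least
\[
\exp\left(-C\left(\lambda\ln n+\ln^{3/2}(1/\lambda)\right)\right).
\]
\item[(M.2)] For every $\delta\in(0,1]$, if $n\ge n_0(\delta)$ and $\lambda=(\ln n)^{-1-\delta}$, there is a $\lambda$-spectral decomposition of yield at least $(\ln n)^{-C/\sqrt\delta}$.
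\end{itemize}
Moreover, a randomized algorithm finds these decompositions in an expected number of real operations that is polynomial in $n$ and $1/\lambda$.
\end{theorem}

For large $n$ and $(\ln\ln n)^{3/2}/\ln n\le\lambda\le\lambda_0$, the yield in (M.1) is at least $n^{-2C\lambda}$. In Theorem~\ref{thm:lower} we exhibit graphs on which no decomposition into parts of conductance $\lambda$ has yield above $8n^{-\lambda/32}$. So throughout this range the best worst-case yield is $n^{-\Theta(\lambda)}$, whether one asks for conductance or for spectral gap. Our algorithm therefore attains the optimal trade-off for conductance as well, without using any approximation algorithm for sparsest cut other than a sweep of a vector.

Applying Theorem~\ref{thm:main} repeatedly covers all of the edges.

\begin{corollary}[Edge Decomposition]\label{cor:edges}
Let $G$ be an unweighted graph on $n$ vertices. For $\lambda\in(0,\lambda_0]$, the edges of $G$ can be partitioned into subgraphs of spectral gap at least $\lambda$ so that each vertex lies in at most $\exp(O(\lambda\ln n+\ln^{3/2}(1/\lambda)))$ of them. For $\delta\in(0,1]$ and $n\ge n_0(\delta)$, they can be partitioned into subgraphs of spectral gap at least $(\ln n)^{-1-\delta}$ so that each vertex lies in at most $(\ln n)^{O(1/\sqrt\delta)}$ of them.
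\end{corollary}

By Theorem~\ref{thm:lower}, subgraphs with a nearly-linear total number of vertices cannot in general have gap above $O(\log\log n/\log n)$. Thus the best exponent of $\log n$ for edge decompositions of nearly-linear size is $1$.

Our results have three limitations. They say nothing new about yield $1/2$. Like sparsification itself, they are of interest for graphs of large degree, since a matching already has yield $\Omega(1/d)$ in an unweighted graph of maximum degree $d$. And our algorithm takes polynomial time rather than nearly-linear time.

\section{The Bigger Picture}

Decompositions into expanders appear in the work of Goldreich and Ron~\cite{GR}, Kannan, Vempala and Vetta~\cite{KVV}, Trevisan~\cite{Trevisan}, and Spielman and Teng~\cite{ST}. At constant yield, conductance $\Theta(1/\log n)$ is the best possible~\cite{MS,AALO}. Saranurak and Wang~\cite{SW} find such decompositions, up to polylogarithmic factors, in nearly-linear time. Bansal, Jambulapati and Saranurak~\cite{BJS} recently came within a factor $\log^{o(1)}n$ of the optimal conductance in polynomial time, even for flow expansion. These guarantees concern cuts or flows, and they give a spectral gap through Cheeger's inequality.

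Decompositions that keep only a small fraction of the edges are also well established. In extremal graph theory one finds an expanding subgraph by maximizing a density that is biased towards small sets~\cite{ShapiraSudakov,Tomon}; we use such a density in Section~\ref{sec:decomp}. The subexponential algorithms of~\cite{ABS,HST} decompose a graph into parts that have few small Laplacian eigenvalues, although possibly polynomially many. We know of no earlier proof that gap $\lambda$ is compatible with yield $n^{-O(\lambda)}$, even for small constant $\lambda$.

Our proof borrows several ideas. The first is to postpone cutting: we multiply by smooth functions, whose energies add, and take a level set only once. This is the mechanism behind spherical cubes and the rounding of parallel repetitions~\cite{KORW,AK,BHHRRS}. The identity that expresses it is a discrete form of the IMS localization formula~\cite{CFKS}, and our random reweighting is in the spirit of stochastic localization~\cite{Eldan}. The difficulty is to turn the resulting weights into an induced subgraph, which requires that they not vary too much. We control them on a binary-counter schedule of the kind used in data structures~\cite{BS} and in private counting~\cite{DNPR}. Lemma~\ref{lem:prune} is a spectral analog of expander pruning~\cite{SW} and uses the classical dyadic truncation of~\cite{BCLS}. Random induced subgraphs were studied in a related setting in~\cite{BHHS}.

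\section{Outline}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:examples} gives two examples: one proves the lower bound, and the other motivates the algorithm.

The algorithm maintains a non-negative function on the vertices and repeatedly splits it. Section~\ref{sec:split} describes the effect of a split. In Section~\ref{sec:prune} we show that either most of a weighted graph has a large gap, or the function has a cheap and balanced split. In Section~\ref{sec:reweight} we make $O(k)$ such splits, each of cost $O(1/k)$. We end with either a set of relative volume $2^{-\Omega(k)}$ that keeps half of its degree, or vertex weights of bounded range under which the gap is $\Omega(1/k)$. Section~\ref{sec:sampling} turns these weights into an induced subgraph by sampling vertices. Section~\ref{sec:decomp} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:edges}, and Section~\ref{sec:conclusion} lists what remains.

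\section{Background and Notation}\label{sec:background}

Graphs are undirected and loopless, with positive edge weights $w_{uv}$. We set $w_{uv}=0$ for non-edges, and a sum over $uv$ counts each edge once. The degree of $v$ is $d_v=\sum_u w_{uv}$. For a set $S$ of vertices, $G(S)$ is the induced subgraph, $d^S_v$ is the degree of $v$ in $G(S)$, and $w(S)$ is the total weight of the edges of $G(S)$. We write $\vol(S)=\sum_{v\in S}d_v$, and $\partial(S)=\vol(S)-2w(S)$ for the weight of the edges leaving $S$.

For a graph with no isolated vertices,
\[
\gap(G)=\min_{x\text{ non-constant}}\ \frac{\sum_{uv}w_{uv}(x_u-x_v)^2}{\min_{\tau}\sum_v d_v(x_v-\tau)^2}.
\]
This is one minus the second-largest eigenvalue of the normalized adjacency matrix. The conductance $\Phi_G$ is the minimum of $\partial(S)/\vol(S)$ over non-empty $S$ with $\vol(S)\le\vol(V)/2$. The easy half of Cheeger's inequality says that $\Phi_G\ge\gap(G)/2$.

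A graph is \emph{$K$-spread} if it has no isolated vertices and $w_{uv}\le d_v/K$ for all $u$ and $v$. For an unweighted graph this means that the minimum degree is at least $K$.

We use two standard tail bounds. The second is Theorem~1.4 of Tropp~\cite{Tropp}.

\begin{theorem}[Chernoff Bound]\label{thm:chernoff}
If $Y$ is a sum of independent random variables with values in $[0,b]$, and $s=\Ex Y$, then $\Pr[|Y-s|>ts]\le 2e^{-st^2/3b}$ for $0<t\le1$.
\end{theorem}

\begin{theorem}[Matrix Bernstein]\label{thm:bernstein}
Let $Y_v$ be independent symmetric $n\times n$ random matrices with $\Ex Y_v=0$, $\lambda_{\max}(Y_v)\le R$ and $\norm{\sum_v\Ex Y_v^2}\le\sigma^2$. Then
\[
\Pr\Bigl[\lambda_{\max}\Bigl(\sum_vY_v\Bigr)\ge t\Bigr]\le n\exp\left(-\frac{t^2/2}{\sigma^2+Rt/3}\right).
\]
\end{theorem}

In running times we charge one unit for an arithmetic operation, comparison, floor or elementary function of real numbers, and for drawing a uniform random real. Symmetric Gaussian elimination then decides in polynomial time whether a quadratic form is non-negative, and finds a violating vector if it is not.

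\section{Two Examples}\label{sec:examples}

\subsection{Example 1: The Hamming Graph}

This example shows that the exponent in Theorem~\ref{thm:main} has the right order.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $n=2^N$ with $N\geq 1$, and let $\phi\in(0,1]$. There is an unweighted regular graph $G$ on $n$ vertices, of degree $d\ge1$, in which every subgraph of conductance at least $\phi$ has average degree at most $8d\,n^{-\phi/32}$.

Consequently, every partition of the vertices into singletons and parts of conductance at least $\phi$ has yield at most $8n^{-\phi/32}$. Every partition of the edges into subgraphs of conductance at least $\phi$ uses at least $n^{1+\phi/32}/8$ vertices in total. For spectral gap $\lambda$, the same bounds hold with $\phi=\lambda/2$.
\end{theorem}

\begin{proof}
Let $s=\lfloor\phi N/32\rfloor$. If $s=0$ the bounds are trivial. Otherwise, join two points of $\{0,1\}^N$ when they differ in exactly $s$ coordinates, so $d=\binom Ns$.

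Let $H$ be a subgraph with $h$ edges, no isolated vertices, and conductance at least $\phi$. Let $\mu$ be the distribution on its vertices that is proportional to their degrees in $H$. Choose $c\in\{0,1\}^N$ so that $\pi_i=\mu\{v:v_i\ne c_i\}\le1/2$ for each $i$. At least $2h\phi\pi_i$ edges of $H$ change coordinate $i$, and each edge changes $s$ coordinates. Thus
\[
\sum_i\pi_i\le\frac{s}{2\phi}\le\frac N{64}.
\]
By Markov's inequality, the vertices at distance more than $N/16$ from $c$ have measure at most $1/4$. So at least $h/2$ edges have both ends within distance $N/16$ of $c$.

Charge each of these edges to an endpoint $v$ that is at least as far from $c$ as the other. At least half of the coordinates that the edge changes then lie in $\{i:v_i\ne c_i\}$, a set of size at most $N/16$. The fraction of $s$-sets of coordinates with this property is at most $\binom{s}{\lceil s/2\rceil}16^{-s/2}\le2^{-s}$. Hence $h/2\le|V(H)|\,d\,2^{-s}$, and the average degree of $H$ is at most $4d\,2^{-s}\le8d\,n^{-\phi/32}$. The consequences follow by summing over the parts.
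\end{proof}

\subsection{Example 2: A Product of Cycles}

This example is only for motivation. Join two points of $\mathbb Z_\ell^N$ if they differ by at most one in every coordinate, and suppose $N\le\ell$. Each coordinate gives a function with Rayleigh quotient $\Theta(1/\ell^2)$ and a cut of conductance $\Theta(1/\ell)$. Cutting the coordinates one after another removes a $\Theta(N/\ell)$ fraction of the edges, because it takes a square root $N$ times.

On the other hand, the function $f(v)=\prod_i\sin(\pi v_i/\ell)$, with $0\le v_i<\ell$, has Rayleigh quotient $O(N/\ell^2)$. So one of its level sets opens all $N$ cycles at a relative cost of only $O(\sqrt N/\ell)$~\cite{AK}.

We will build such products in an arbitrary graph, choosing each factor in response to the previous ones. The process may stop early because the graph with edge weights $w_{uv}f_uf_v$ has a large gap. We would then like to keep each vertex $v$ with probability proportional to $f_v$. But a product of $N$ factors is typically exponentially smaller than its maximum, so a kept vertex would lose nearly all of its neighbors. Most of our work goes into flattening the product as it is being built.

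\section{Splitting Functions}\label{sec:split}

Fix a graph $H=(V,E,w)$ with no isolated vertices, and let $\mu(v)=d_v/\vol(V)$. For functions $f,g$ on $V$ with $f\ge0$, define
\[
\norm f^2=\sum_v\mu(v)f_v^2,\qquad
\En(f)=\frac{\sum_{uv}w_{uv}(f_u-f_v)^2}{\vol(V)},\qquad
\En_f(g)=\frac{\sum_{uv}w_{uv}f_uf_v(g_u-g_v)^2}{\vol(V)}.
\]
We call $\norm f^2$ the \emph{mass} of $f$ and $\En(f)$ its \emph{energy}. Note that $\En_f(g)$ depends only on the values of $g$ on $\supp f$. To measure how widely $f$ is distributed, fix an integer $k\ge1$ and set
\[
q=\frac{k}{k+1},\qquad \Psi(f)=\Bigl(\sum_v\mu(v)f_v^{2q}\Bigr)^{1/q}.
\]

A \emph{split} of $f$ is a finite list $(fg_j)_j$ in which $g_j\ge0$ and $\sum_jg_j^2=1$ on $\supp f$. We discard members that are identically zero. Splitting the members of a split of $f$ gives another split of $f$.

\begin{lemma}[Splits]\label{lem:split}
For every split $(fg_j)_j$ of $f$,
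\[
\sum_j\norm{fg_j}^2=\norm f^2,\qquad
\sum_j\En(fg_j)=\En(f)+\sum_j\En_f(g_j),\qquad
\sum_j\Psi(fg_j)\le\Psi(f).
\]
\end{lemma}

\begin{proof}
The first identity is immediate. For the second, observe that on every edge
\[
\sum_j\bigl(f_ug_j(u)-f_vg_j(v)\bigr)^2=(f_u-f_v)^2+f_uf_v\sum_j\bigl(g_j(u)-g_j(v)\bigr)^2 .
\]
The inequality is the reverse Minkowski inequality for the exponent $q<1$, applied to the functions $f^2g_j^2$.
\end{proof}

The following split flattens a function relative to one of its ancestors. Let $\theta\in(0,1]$ and $W=2/\sqrt\theta$. Suppose that $h=fg$ with $f,g\ge0$. For $j\in\mathbb Z$ and $v\in\supp h$, set
\[
\chi_j(v)=\begin{cases}
\cos\left(\frac\pi2\left(\frac{\ln g_v}{W}-j\right)\right)&\text{if }\left|\frac{\ln g_v}{W}-j\right|<1,\\
0&\text{otherwise.}
\end{cases}
\]
At each vertex at most two of the $\chi_j$ are non-zero, and their squares sum to $1$. So $(h\chi_j)_j$ is a split of $h$. We call its members the \emph{windows of $h$ relative to $f$}.

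\begin{lemma}[Windows]\label{lem:window}
The windows of $h=fg$ relative to $f$ satisfy
\begin{itemize}
\item[(W.1)] $\sum_j\En_h(\chi_j)\le\theta\,\En_f(g)$, and
\item[(W.2)] for every $v\in\supp h$, \ $\sum_{j:\chi_j(v)>0}\norm{h\chi_j}_\infty^2\le2e^{4W}\norm f_\infty^2\,g_v^2$.
\end{itemize}
\end{lemma}

\begin{proof}
As a function of $\ln g_v$, the vector $(\chi_j(v))_j$ traces a continuous curve of speed $\pi/2W$. So for $u,v\in\supp h$,
\[
g_ug_v\sum_j(\chi_j(u)-\chi_j(v))^2\le\frac{\pi^2}{4W^2}\,g_ug_v(\ln g_u-\ln g_v)^2\le\theta\,(g_u-g_v)^2 .
\]
The last step uses that the geometric mean is at most the logarithmic mean. Multiplying by $w_{uv}f_uf_v$ and summing proves (W.1).

If $\chi_j$ is positive at both $u$ and $v$, then $g_u\le e^{2W}g_v$. Hence $\norm{h\chi_j}_\infty\le e^{2W}\norm f_\infty g_v$ whenever $\chi_j(v)>0$. There are at most two such $j$, which proves (W.2).
\end{proof}

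We will pass from a function to a set by the usual sweep.

\begin{lemma}[Sweep]\label{lem:sweep}
If $f\ge0$ is non-zero and $\En(f)\le\norm f^2/16$, then some non-empty set $B=\{v:f_v^2>\tau\}$ with $\tau\ge0$ has $\partial(B)<\vol(B)/2$.
\end{lemma}

\begin{proof}
The integral of $\vol(B)$ over $\tau\ge0$ is $\vol(V)\norm f^2$. The integral of $\partial(B)$ is $\sum_{uv}w_{uv}|f_u^2-f_v^2|$, which by Cauchy--Schwarz is at most $\vol(V)\sqrt{2\En(f)}\norm f$. Their ratio is at most $1/\sqrt8$.
\end{proof}

\section{Pruning}\label{sec:prune}

A function that witnesses a small gap may be concentrated on a tiny set, in which case splitting along it makes little progress. We remove such sets one at a time. If many are removed, their witnesses combine into a single balanced one.

Let $\nu$ be a positive probability distribution on a finite set $U$, and let $c_{uv}\ge0$ be weights on pairs. For $X\subseteq U$, write $Q_X(x)=\sum_{uv\subseteq X}c_{uv}(x_u-x_v)^2$.

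\begin{lemma}[\prune]\label{lem:prune}
There is a polynomial-time algorithm \prune\ that, given $U$, $\nu$, $c$ and $\gamma>0$, returns one of the following:
\begin{itemize}
\item[(P.a)] a set $X\subseteq U$ with $\nu(X)\ge7/8$ such that $Q_X(x)\ge\gamma\min_\tau\sum_{v\in X}\nu(v)(x_v-\tau)^2$ for all $x$; or
\item[(P.b)] a function $\psi:U\to[0,1]$ with $\nu\{\psi=0\}\ge1/224$, $\nu\{\psi=1\}\ge3/8$ and $Q_U(\psi)\le28\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with $X=U$. Suppose that some $x$ violates the inequality in (P.a). Subtract from $x$ a $\nu$-median of its values on $X$, and consider its positive and negative parts. As $Q_X(x_+)+Q_X(x_-)\le Q_X(x)$, one of them is a function $y\ge0$ on $X$ with
\[
\nu(\supp y)\le1/2\qquad\text{and}\qquad Q_X(y)<\gamma Y,\quad\text{where } Y=\sum_v\nu(v)y_v^2 .
\]
For $j\in\mathbb Z$, let $y_j=\min(1,\max(0,2^{-j}y-1))$. The differences $2^j(y_j(u)-y_j(v))$ all have the same sign and sum to $y_u-y_v$. So $\sum_j4^jQ_X(y_j)\le Q_X(y)$. Since $y_j>0$ exactly when $y>2^j$, and $y_j=1$ exactly when $y\ge2^{j+1}$, summing geometric series gives
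\[
\sum_j4^j\nu\{y_j>0\}\le\frac43Y\qquad\text{and}\qquad\sum_j4^j\nu\{y_j=1\}\ge\frac1{12}Y .
\]
Therefore some $z=y_j$ satisfies
\begin{equation}\label{eqn:level}
Q_X(z)/\gamma+\nu\{z>0\}<28\,\nu\{z=1\}.
\end{equation}
There are only $O(|U|)$ distinct functions $y_j$ to try. Remove the non-empty set $\{z=1\}$ from $X$, and repeat.

Let $z_1,z_2,\dots$ be the functions found, and let $X_i$ be the set on which $z_i$ was found. Extend $z_i$ by zero outside $X_i$. If no violating $x$ exists at some stage while $\sum_i\nu\{z_i>0\}<1/8$, then the current set satisfies (P.a). Otherwise, stop as soon as this sum reaches $1/8$, at which point it is at most $5/8$. Return $\psi=1-\max_iz_i$.

We have $\nu\{\psi=1\}\ge3/8$. The function $\psi$ vanishes on the removed vertices, which by \eqref{eqn:level} have measure at least $1/(8\cdot28)$. To bound $Q_U(\psi)$, suppose $\psi(u)<\psi(v)$ and choose $i$ with $\psi(u)=1-z_i(u)$. Then $z_i(u)>0$, so $u\in X_i$. Also $\psi(v)>0$, so $v$ was never removed and $v\in X_i$. Finally, $\psi(v)-\psi(u)\le z_i(u)-z_i(v)$. Thus, by \eqref{eqn:level} and the disjointness of the removed sets,
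\[
Q_U(\psi)\le\sum_iQ_{X_i}(z_i)\le28\gamma\sum_i\nu\{z_i=1\}\le28\gamma .\qedhere
\]
\end{proof}

\section{Reweighting Graphs}\label{sec:reweight}

This section contains the main argument. Let $k$ be a power of two, and set
\[
T=2^{14}k,\qquad L=\log_2T .
\]
Choose $\theta$ with $1/L\le\theta\le1$, recall that $W=2/\sqrt\theta$, and set
\begin{equation}\label{eqn:params}
\gamma=\frac1{10^4\,T\,(1+\theta)^{L+1}},\qquad
\Lambda=\left(2e^{4W}\right)^L,\qquad
\eta=\frac\gamma\Lambda .
\end{equation}
Then
\begin{equation}\label{eqn:eta}
\ln(1/\eta)=O(L/\sqrt\theta)=O(L^{3/2}).
\end{equation}
So there is an absolute constant $k_0$ such that $\eta^{-2/k}\le2$ for all $k\ge k_0$. From now on we assume that $k\ge k_0$.

Given $X\subseteq V$ and $p:X\to(0,1]$, let $H_p$ be the graph on $X$ with edge weights $w_{uv}p_up_v$, and let
\[
s_v=\sum_{u\in X}w_{uv}p_u .
\]
The degree of $v$ in $H_p$ is $p_vs_v$.

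\begin{theorem}[\reweight]\label{thm:reweight}
Let $H$ be a $17$-spread graph. In time polynomial in $|V|$ and $k$, the algorithm $\reweight(H)$ either reports failure, which happens with probability less than $1/2$, or returns one of the following:
\begin{itemize}
\item[(R.a)] a non-empty set $B$ with $\mu(B)\le4^{-k}/2$ and $\partial(B)<\vol(B)/2$; or
\item[(R.b)] a non-empty set $X$ and a function $p:X\to[\eta,1]$ such that $\gap(H_p)\ge\gamma/5$, and $s_v\ge\gamma\eta d_v/2$ for all $v\in X$.
\end{itemize}
\end{theorem}

To \emph{pick} a member of a split means to choose it at random with probability proportional to its mass. For $t\ge1$, let $t'$ be $t$ minus the largest power of two that divides $t$. That is, $t'$ is obtained by clearing the lowest non-zero binary digit of $t$.

\algbox{
$\reweight(H)$

\smallskip
Set $f^{(0)}=1$. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $U=\{v:f^{(t-1)}_v\ge\eta\|f^{(t-1)}\|_\infty\}$. Split $f^{(t-1)}$ into its restriction $f$ to $U$ and its restriction to $V-U$, and pick one. If the second is picked, fail.
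\item If $\En(f)>\norm f^2/16$, fail.
\item If $\mu(U)\le4^{-k}/2$, return the set $B$ that Lemma~\ref{lem:sweep} provides for $f$.
\item Run \prune\ on $U$ with parameter $\gamma$,
\[
\nu(v)=\frac{\mu(v)f_v^2}{\norm f^2}\qquad\text{and}\qquad c_{uv}=\frac{w_{uv}f_uf_v}{\vol(V)\norm f^2}.
\]
If it returns a set $X$, return $X$ and the restriction $p$ of $f/\norm f_\infty$ to $X$.
\item Otherwise it returns a function $\psi$. Split $f$ into $f\sin(\pi\psi/2)$ and $f\cos(\pi\psi/2)$, pick one, and call it $h$.
\item Split $h$ into its windows relative to $f^{(t')}$, pick one, and call it $f^{(t)}$.
\end{enumerate}
If all $T$ rounds are completed, fail.
}

The schedule in step 6 balances two costs. Windowing relative to $f^{(0)}$ in every round would multiply the accumulated energy by $1+\theta$ a total of $T$ times. Never windowing would let $f^{(t)}$ be a product of $T$ uncontrolled factors. With the binary schedule, each unit of energy is multiplied by $1+\theta$ at most $L+1$ times, and $f^{(t)}$ is a product of at most $L$ windowed factors.

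\subsection{The Output Is Correct}

A set returned in step 3 satisfies (R.a) by Lemma~\ref{lem:sweep}. Suppose that the algorithm returns in step 4. By step 1, $p$ takes values in $[\eta,1]$. Write $Q(x)=\sum_{uv\subseteq X}w_{uv}p_up_v(x_u-x_v)^2$. After rescaling, (P.a) says that for all $x$,
\begin{equation}\label{eqn:poincare}
Q(x)\ge\gamma\min_\tau\sum_{v\in X}d_vp_v^2(x_v-\tau)^2 .
\end{equation}

We first bound $s_v$. Let $F=\sum_ud_uf_u^2$. As $H$ is $17$-spread, $\sum_uw_{uv}f_u^2\le F/17$. If $d_vf_v^2\ge F/4$, then the triangle inequality would give
\[
\vol(V)\,\En(f)\ge\sum_uw_{uv}(f_v-f_u)^2\ge\left(\frac12-\frac1{\sqrt{17}}\right)^2F>\frac F{16},
\]
and the algorithm would have failed in step 2. So $\nu(v)<1/4\le\nu(X)/2$ for every $v$. Applying \eqref{eqn:poincare} to the indicator of $v$ now gives $p_vs_v\ge\gamma d_vp_v^2/2$. Hence $s_v\ge\gamma\eta d_v/2$.

To bound the gap, name the ends of each edge so that $p_u\ge p_v$. Using $(x_v-\tau)^2\le2(x_u-\tau)^2+2(x_u-x_v)^2$, we find
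\[
\sum_{v\in X}p_vs_v(x_v-\tau)^2
=\sum_{uv\subseteq X}w_{uv}p_up_v\left[(x_u-\tau)^2+(x_v-\tau)^2\right]
\le3\sum_{u\in X}d_up_u^2(x_u-\tau)^2+2Q(x).
\]
For the $\tau$ that attains the minimum in \eqref{eqn:poincare}, this is at most $(3/\gamma+2)Q(x)\le5Q(x)/\gamma$. So (R.b) holds.

\subsection{Failure Is Unlikely}

Consider the finite tree of all possible runs. Each node carries a function, and the children of a node form a split of that function. The root has mass $1$, so the probability of reaching a node equals the mass of its function.

Let $\Act_t$ be the list of the functions $f^{(t)}$, over all runs that complete round $t$. Together with the functions at which runs have halted in rounds $1,\dots,t$, they form a split of the constant function $1$. Let $Z_t$ be the total energy of this split, so that $Z_0=0$.

\begin{claim}[Flatness]\label{clm:flat}
For $0\le t\le T$, \ $\sum_{f\in\Act_t}\norm f_\infty^2\,\mu(\supp f)\le\Lambda$.
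\end{claim}

\begin{proof}
Let $b(t)\le L$ be the number of ones in the binary expansion of $t$. We show by induction that for every vertex $v$,
\[
\sum_{f\in\Act_t:\,f_v>0}\norm f_\infty^2\le\left(2e^{4W}\right)^{b(t)}.
\]
The claim follows by averaging over $v$. The case $t=0$ is trivial.

Let $t\ge1$ and fix $f'\in\Act_{t'}$. Its descendants that enter step 6 in round $t$ belong to a split of $f'$. So they have the form $f'g_i$ with $\sum_ig_i^2\le1$. By (W.2), their windows contribute at most $2e^{4W}\norm{f'}_\infty^2$ to the sum at $v$, and they contribute nothing if $f'_v=0$. Now sum over $f'$ and use $b(t)=b(t')+1$.
\end{proof}

\begin{claim}[Energy]\label{clm:energy}
$Z_T\le71\cdot10^{-4}$.
\end{claim}

\begin{proof}
We apply Lemma~\ref{lem:split} to each split made in round $t$. Consider step 1, applied to $f'\in\Act_{t-1}$. On an edge with one end in $U$ and one outside, $f'_uf'_v\le\eta\norm{f'}_\infty^2$. So the energy increases by at most
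\[
\frac{2\,w(\supp f')}{\vol(V)}\,\eta\norm{f'}_\infty^2\le\eta\norm{f'}_\infty^2\,\mu(\supp f').
\]
By Claim~\ref{clm:flat}, these increases total at most $\eta\Lambda=\gamma$. By (P.b), step 5 increases the energy by at most $(\pi^2/4)\En_f(\psi)\le70\gamma\norm f^2$. Thus the total energy $Z_t^-$ just before step 6 satisfies $Z_t^-\le Z_{t-1}+71\gamma$.

At that moment the descendants of each $f'\in\Act_{t'}$, including those that have halted, form a split $(f'g_i)_i$ of $f'$. By Lemma~\ref{lem:split}, the sum of $\En_{f'}(g_i)$ over all $f'$ and $i$ equals $Z_t^--Z_{t'}$. By (W.1), step 6 adds at most $\theta$ times this amount. Therefore
\begin{equation}\label{eqn:recurrence}
Z_t-Z_{t'}\le(1+\theta)\left(Z_{t-1}-Z_{t'}+71\gamma\right).
\end{equation}

We now prove by induction on $t$ that
\[
Z_t-Z_{t'}\le71\gamma\,2^j(1+\theta)^{j+1},\qquad\text{where }2^j=t-t'.
\]
Starting from $t-1$ and clearing the lowest non-zero digit $j$ times, we reach $t'$ by steps of length $1,2,\dots,2^{j-1}$. So the inductive hypothesis gives $Z_{t-1}-Z_{t'}\le71\gamma(2^j-1)(1+\theta)^j$, and \eqref{eqn:recurrence} completes the induction. Taking $t=T$, for which $t'=0$ and $j=L$, proves the claim.
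\end{proof}

\begin{claim}[Progress]\label{clm:progress}
Every function $f$ that enters step 5 satisfies $\Psi(f)\ge\norm f^2/16$ and
\[
\Psi\bigl(f\sin(\pi\psi/2)\bigr)+\Psi\bigl(f\cos(\pi\psi/2)\bigr)\le\left(1-\frac1{2400k}\right)\Psi(f).
\]
\end{claim}

\begin{proof}
Such a function has support $U$, is at least $\eta\norm f_\infty$ there, and has $\mu(U)>4^{-k}/2$. As $f^{2q}\ge f^2\norm f_\infty^{-2(1-q)}$ and $1/q=1+1/k$,
\[
\Psi(f)\ge\norm f^2\left(\frac{\norm f^2}{\norm f_\infty^2}\right)^{1/k}
\ge\norm f^2\left(\frac{\eta^2\,4^{-k}}2\right)^{1/k}\ge\frac{\norm f^2}{16}.
\]

Let $\nu'$ be the distribution on $U$ proportional to $\mu f^{2q}$. Its density with respect to $\nu$ is proportional to $f^{-2/(k+1)}$, which varies by a factor of at most $\eta^{-2/k}\le2$. So $\nu'\ge\nu/2$.

Let $y=\sin^2(\pi\psi/2)$, and take expectations under $\nu'$. By (P.b), $\nu'\{y=0\}\ge1/448$ and $\Ex y\ge3/16$. H\"older's inequality gives
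\[
(\Ex y^q)^{1/q}\le\nu'\{y>0\}^{1/k}\,\Ex y\le\left(1-\frac1{448k}\right)\Ex y,
\qquad
(\Ex(1-y)^q)^{1/q}\le1-\Ex y .
\]
The two left-hand sides are $\Psi(f\sin(\pi\psi/2))/\Psi(f)$ and $\Psi(f\cos(\pi\psi/2))/\Psi(f)$. Their sum is at most $1-3/(7168k)\le1-1/(2400k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reweight}]
The running time is clear, and we have checked the output. It remains to bound the three ways of failing.

In step 1, the restriction of $f'\in\Act_{t-1}$ to $V-U$ has mass at most $\eta^2\norm{f'}_\infty^2\mu(\supp f')$. By Claim~\ref{clm:flat}, the probability of failing there in some round is at most $T\eta^2\Lambda\le10^{-4}$.

A function that fails in step 2 has mass less than $16$ times its energy, and that energy is counted in $Z_T$. By Claim~\ref{clm:energy}, the probability of such a failure is at most $16Z_T<0.12$.

Finally, $\Psi(1)=1$, no split increases the total of $\Psi$, and every run that completes a round passes through step 5. So Claim~\ref{clm:progress} gives $\sum_{f\in\Act_t}\Psi(f)\le(1-1/2400k)^t$. By the first part of that claim, the functions that enter step 5 in round $T$ have total mass at most $16(1-1/2400k)^{T-1}<0.04$. This bounds the probability of completing all the rounds.
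\end{proof}

\section{Sampling Vertices}\label{sec:sampling}

If each vertex $v$ is kept with probability $p_v$, then the edge $uv$ survives with probability $p_up_v$. We show that the surviving graph inherits the gap of $H_p$, provided that no edge carries much of the expected degree of an endpoint.

\begin{theorem}[Sampling Vertices]\label{thm:sample}
Let $|X|\le n$ and $p:X\to[\eta,1]$. Suppose that $\gap(H_p)\ge\beta$ for some $\beta\in(0,1]$, and that $w_{uv}\le s_v/K$ for all $u,v\in X$, where
\[
K=\frac{(48\ln(8n))^2}{\eta\beta^4}.
\]
Let $A$ contain each $v\in X$ independently with probability $p_v$. With probability at least $1/2$,
\begin{itemize}
\item[(S.1)] $A$ is non-empty and $d^A_v\ge(3/4)s_v$ for every $v\in A$, and
\item[(S.2)] $\gap(H(A))\ge\beta/2$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\xi_v$ be the indicator of $v\in A$. For each $v\in X$, the sum $\sum_uw_{uv}\xi_u$ has mean $s_v$ and terms of size at most $s_v/K$. By Theorem~\ref{thm:chernoff}, except with probability $2ne^{-K\beta^2/48}\le1/4$,
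\begin{equation}\label{eqn:degrees}
\sum_uw_{uv}\xi_u\ge(1-\beta/4)s_v\qquad\text{for all }v\in X.
\end{equation}
This implies (S.1).

Let $M$ be the normalized adjacency matrix of $H_p$, so $M_{uv}=w_{uv}\sqrt{p_up_v/s_us_v}$. Let $M_+$ be obtained from $M$ by replacing its negative eigenvalues with zero. Then $M\preccurlyeq M_+\preccurlyeq I$, and the second-largest eigenvalue of $M_+$ is at most $1-\beta$. Let $b_v$ be column $v$ of $M_+^{1/2}$. Since $M_+^2\preccurlyeq M^2$,
\[
\norm{b_v}_2^4=(M_+)_{vv}^2\le(M_+^2)_{vv}\le(M^2)_{vv}=\sum_u\frac{w_{uv}^2p_up_v}{s_us_v}\le\frac{p_v}K .
\]
So $\norm{b_v}_2^2/p_v\le R$, where $R=1/\sqrt{\eta K}=\beta^2/(48\ln(8n))$.

The matrices $Y_v=(\xi_v/p_v-1)b_vb_v^T$ are independent and have mean zero. They satisfy $\lambda_{\max}(Y_v)\le R$ and $\sum_v\Ex Y_v^2\preccurlyeq R\sum_vb_vb_v^T\preccurlyeq RI$. By Theorem~\ref{thm:bernstein}, except with probability $ne^{-\beta^2/48R}=1/8$,
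\[
M_+^{1/2}\,\Xi\,M_+^{1/2}=M_++\sum_vY_v\preccurlyeq M_++(\beta/4)I,
\]
where $\Xi$ is the diagonal matrix with entries $\xi_v/p_v$.

Assume that this and \eqref{eqn:degrees} both hold. The matrix $\Xi^{1/2}M_+\Xi^{1/2}$ has the same eigenvalues as $M_+^{1/2}\Xi M_+^{1/2}$, and it dominates $\Xi^{1/2}M\Xi^{1/2}$. So the latter has at most one eigenvalue above $1-3\beta/4$. Its entries are $\xi_u\xi_vw_{uv}/\sqrt{s_us_v}$. Hence there is a subspace of $\mathbb R^A$ of codimension at most one on which
\[
\sum_{u,v\in A}w_{uv}x_ux_v\le\left(1-\frac{3\beta}4\right)\sum_{v\in A}s_vx_v^2
\le\frac{1-3\beta/4}{1-\beta/4}\sum_{v\in A}d^A_vx_v^2\le\left(1-\frac\beta2\right)\sum_{v\in A}d_v^Ax_v^2 .
\]
The Courant--Fischer theorem now gives (S.2).
\end{proof}

\section{Decomposing Graphs}\label{sec:decomp}

We keep the parameters \eqref{eqn:params}. Let $n$ be the number of vertices of the input graph, let $K$ be as in Theorem~\ref{thm:sample} with $\beta=\gamma/5$, and set
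\[
\Delta=\frac{4K(8n)^{1/k}}{\gamma\eta}.
\]

\subsection{Finding One Part}

\begin{lemma}[\extract]\label{lem:extract}
Let $G=(V,E,w)$ be a $\Delta$-spread graph with at most $n$ vertices, in which $d_v\ge\vol(V)/8n$ for all $v$. In expected time polynomial in $n$ and $k$, $\extract(G)$ returns a set $A$ with
\[
\gap(G(A))\ge\gamma/10\qquad\text{and}\qquad w(A)\ge\vol(A)/2\Delta .
\]
\end{lemma}

\algbox{
$A=\extract(G)$
\begin{enumerate}
\item Set $S=V$.
\item While some $v\in S$ has $d^S_v<d_v\,w(S)/\vol(S)$, remove it from $S$.
\item Run $\reweight(G(S))$ until it does not fail. If it returns a set $B$ as in (R.a), set $S=B$ and go to step 2.
\item Otherwise it returns $X$ and $p$. Sample $A$ as in Theorem~\ref{thm:sample} until (S.1) and (S.2) hold, and return $A$.
\end{enumerate}
}

\begin{proof}
All volumes in this proof are measured in $G$. We first show that every change of $S$ increases the density
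\[
D(S)=w(S)/\vol(S)^{1+1/k}.
\]
If $v$ is removed in step 2, then
\[
w(S-v)>w(S)\left(1-\frac{d_v}{\vol(S)}\right)\ge w(S)\left(\frac{\vol(S-v)}{\vol(S)}\right)^{1+1/k},
\]
as required.

Now suppose that step 3 replaces $S$ by $B$. Let $x=\sum_{v\in B}d^S_v/2w(S)$. By (R.a), $2x\le4^{-k}$ and $w(B)>x\,w(S)/2$. Since step 2 has finished, $2x\,w(S)\ge\vol(B)\,w(S)/\vol(S)$, and so $\vol(B)/\vol(S)\le2x$. Therefore
\[
\frac{D(B)}{D(S)}>\frac{x/2}{(2x)^{1+1/k}}=\frac{(2x)^{-1/k}}4\ge1 .
\]

Thus $D(S)\ge D(V)$ throughout, which gives
\[
\frac{w(S)}{\vol(S)}\ge\frac12\left(\frac{\vol(S)}{\vol(V)}\right)^{1/k}\ge\frac12(8n)^{-1/k}.
\]
So whenever step 3 is reached, $d^S_v\ge(8n)^{-1/k}d_v/2$ for all $v\in S$. As $G$ is $\Delta$-spread, it follows that $G(S)$ is $17$-spread, and Theorem~\ref{thm:reweight} applies.

In step 4, (R.b) gives
\[
s_v\ge\frac{\gamma\eta}4(8n)^{-1/k}d_v=\frac{Kd_v}\Delta\ge Kw_{uv}
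\]
for all $u,v\in X$. So Theorem~\ref{thm:sample} applies with $\beta=\gamma/5$. The returned set has gap at least $\gamma/10$, and $d^A_v\ge(3/4)s_v\ge d_v/\Delta$ for every $v\in A$. Summing over $A$ bounds $w(A)$.

The set $S$ shrinks at each change, so it changes at most $n$ times. Each randomized step succeeds with probability at least $1/2$, and (S.1) and (S.2) can be tested in polynomial time.
\end{proof}

\subsection{Finding All the Parts}

We extract parts greedily, setting aside the vertices that violate the hypotheses of Lemma~\ref{lem:extract}. If too much weight is lost to vertices with a heavy edge, then those heavy edges supply a different decomposition.

\begin{theorem}[\decompose]\label{thm:decompose}
Let $G$ be a weighted graph with $n$ vertices and total edge weight $m>0$. In expected time polynomial in $n$ and $k$, $\decompose(G)$ returns a $(\gamma/10)$-spectral decomposition of yield at least $1/(32\Delta^2)$.
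\end{theorem}

\algbox{
$\decompose(G)$
\begin{enumerate}
\item While vertices remain, apply the first rule that is applicable. Degrees are measured in the remaining graph.
\begin{enumerate}
\item[a.] If some $v$ has $d_v\le m/4n$, delete $v$ and make it a part by itself.
\item[b.] If some edge $uv$ has $w_{uv}>d_v/\Delta$, delete $v$ and make it a part by itself. Put $v$ into a set $P$, call $u$ its parent, and set $a_v=w_{uv}$.
\item[c.] Run \extract\ on the remaining graph. Delete the set $A$ that it returns, and make $A$ a part.
\end{enumerate}
\item If rule c deleted edges of total weight at least $m/4$, return these parts. Otherwise, return the decomposition built from $P$ in the proof below.
\end{enumerate}
}

\begin{proof}
When rule c is applied, the remaining graph is $\Delta$-spread. Its degrees exceed $m/4n$ and its volume is at most $2m$, so Lemma~\ref{lem:extract} applies. Deleting $A$ deletes edges of weight at most $\vol(A)\le2\Delta\,w(A)$. So if rule c deletes weight at least $m/4$, the yield is at least $1/8\Delta$.

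Rule a deletes weight at most $m/4$. In the remaining case, therefore, rule b deletes weight at least $m/2$. Let $a=\sum_{v\in P}a_v$. Deleting $v$ by rule b removes edges of weight less than $\Delta a_v$, and every edge of $G(P)$ is removed in this way. Hence
\[
a\ge m/2\Delta\qquad\text{and}\qquad w(P)\le\Delta a .
\]

Mark each vertex of $P$ independently with probability $\rho=1/8\Delta$. Call a marked vertex $v$ a \emph{leaf} if its parent is unmarked and its edges to other marked vertices have total weight at most $a_v$. If $I$ is the set of marked vertices, then
\[
\sum_{v\text{ a leaf}}a_v\ \ge\sum_{\substack{v\in I\\ \mathrm{parent}(v)\notin I}}a_v\ -\ 2w(I).
\]
The expectation of the right-hand side is at least
\[
\rho(1-\rho)a-2\rho^2\Delta a\ge\frac{\rho a}2\ge\frac m{32\Delta^2}.
\]
The right-hand side is a quadratic polynomial in the marks. So the method of conditional expectations finds a marking that attains this bound in polynomial time.

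Discard the earlier parts. Form one part from each unmarked vertex $c$ together with the leaves whose parent is $c$, and make every other vertex a part by itself. The yield is at least $1/(32\Delta^2)$. In a part $A$ with center $c$, each leaf $v$ has $d^A_v\le2a_v$. So for every $x$,
\[
\sum_{uv\subseteq A}w_{uv}(x_u-x_v)^2\ge\sum_{v\in A-c}a_v(x_v-x_c)^2\ge\frac12\sum_{v\in A}d^A_v(x_v-x_c)^2 .
\]
Thus every part with more than one vertex has gap at least $1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

As $\gamma\ge\eta$, it follows from \eqref{eqn:eta} that the yield in Theorem~\ref{thm:decompose} is at least
\begin{equation}\label{eqn:yield}
\exp\left(-O\left(\frac{\ln(8n)}k+\frac L{\sqrt\theta}+\ln\ln(8n)\right)\right).
\end{equation}

\begin{proof}[Proof of (M.1)]
Take $\theta=1/L$. Then $(1+\theta)^{L+1}\le3$, so $\gamma/10\ge c/k$ for an absolute constant $c>0$. Set $\lambda_0=\min(c/2k_0,1/3)$. Given $\lambda\le\lambda_0$, let $k$ be the largest power of two with $c/k\ge\lambda$. Then $k\ge k_0$, $1/k=O(\lambda)$, and $L/\sqrt\theta=O(\ln^{3/2}(1/\lambda))$. The last term of \eqref{eqn:yield} is absorbed by the others, because
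\begin{equation}\label{eqn:absorb}
\ln\ln(8n)=\ln(1/\lambda)+\ln(\lambda\ln(8n))\le\ln(1/\lambda)+\lambda\ln(8n).\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of (M.2)]
Let $k$ be the power of two in $[\ln n,2\ln n)$, and take $\theta=\delta/4$. For $n$ large in terms of $\delta$, we have $k\ge k_0$ and $\theta\ge1/L$. Moreover,
\[
(1+\theta)^{L+1}\le e^{\theta(L+1)}\le(2T)^{\delta/2}.
\]
So $\gamma/10=\Omega(k^{-1-\delta/2})$, which is at least $(\ln n)^{-1-\delta}$ for large $n$. As $L=O(\ln\ln n)$, the yield \eqref{eqn:yield} is $(\ln n)^{-O(1/\sqrt\delta)}$.
\end{proof}

In both cases $k=O(1/\lambda)$, which gives the bound on the running time.

\begin{proof}[Proof of Corollary~\ref{cor:edges}]
Let $r$ be the yield guaranteed by (M.1) or (M.2). Apply Theorem~\ref{thm:main}, output the subgraphs induced on the parts with more than one vertex, delete their edges, and repeat on the same vertex set. The graph starts with fewer than $n^2$ edges and loses at least an $r$ fraction of them in each round. So none remain after $1+(2\ln n)/r$ rounds. Each vertex lies in at most one subgraph per round. The extra factor $O(\ln n)$ is absorbed by \eqref{eqn:absorb} in the first case, and by increasing the constant in the exponent in the second.
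\end{proof}

\section{Final Remarks}\label{sec:conclusion}

The term $\ln^{3/2}(1/\lambda)$ in (M.1) reflects the range of the weights produced by \reweight. These weights are a product of $L=O(\log(1/\lambda))$ windowed factors. Each window needs width $\sqrt L$ if the energy is to grow by only a constant factor over all the levels. Narrower windows give the other trade-off, (M.2).

We do not know whether this term is necessary. Removing it would show that every graph has an $\Omega(1/\log n)$-spectral decomposition of constant yield, which would match the hypercube. Our method cannot show this as it stands, because a vertex keeps only a small fraction of its neighbors when those neighbors are sampled with small probability.

It would also be valuable to find these decompositions in nearly-linear time, as Spielman and Teng did for a relaxed form of theirs. The routine \reweight\ makes only $O(k)$ rounds of splits. The obstacles are that \prune\ may remove sets one at a time, and that \decompose\ finds only one part per call to \extract.

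\begin{thebibliography}{BHH{$^+$}08}

\bibitem[AALO18]{AALO}
V.~L. Alev, N.~Anari, L.~C. Lau, and S.~Oveis Gharan.
Graph clustering using effective resistance.
In {\em ITCS}, 2018.

\bibitem[ABS15]{ABS}
S.~Arora, B.~Barak, and D.~Steurer.
Subexponential algorithms for unique games and related problems.
{\em J. ACM}, 62(5), 2015.

\bibitem[AK09]{AK}
N.~Alon and B.~Klartag.
Economical toric spines via Cheeger's inequality.
{\em J. Topol. Anal.}, 1(2), 2009.

\bibitem[BCLS95]{BCLS}
D.~Bakry, T.~Coulhon, M.~Ledoux, and L.~Saloff-Coste.
Sobolev inequalities in disguise.
{\em Indiana Univ. Math. J.}, 44(4), 1995.

\bibitem[BHH{$^+$}08]{BHHRRS}
B.~Barak, M.~Hardt, I.~Haviv, A.~Rao, O.~Regev, and D.~Steurer.
Rounding parallel repetitions of unique games.
In {\em FOCS}, 2008.

\bibitem[BHHS11]{BHHS}
B.~Barak, M.~Hardt, T.~Holenstein, and D.~Steurer.
Subsampling mathematical relaxations and average-case complexity.
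In {\em SODA}, 2011.

\bibitem[BJS26]{BJS}
N.~Bansal, A.~Jambulapati, and T.~Saranurak.
Expander decomposition with almost optimal overhead.
arXiv:2602.15015, 2026.

\bibitem[BS80]{BS}
J.~L. Bentley and J.~B. Saxe.
Decomposable searching problems I: Static-to-dynamic transformation.
{\em J. Algorithms}, 1(4), 1980.

\bibitem[CFKS87]{CFKS}
H.~L. Cycon, R.~G. Froese, W.~Kirsch, and B.~Simon.
{\em Schr\"odinger Operators}.
Springer, 1987.

\bibitem[DNPR10]{DNPR}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum.
Differential privacy under continual observation.
In {\em STOC}, 2010.

\bibitem[Eld13]{Eldan}
R.~Eldan.
Thin shell implies spectral gap up to polylog via a stochastic localization scheme.
{\em Geom. Funct. Anal.}, 23(2), 2013.

\bibitem[GR99]{GR}
O.~Goldreich and D.~Ron.
A sublinear bipartiteness tester for bounded degree graphs.
{\em Combinatorica}, 19(3), 1999.

\bibitem[HST20]{HST}
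S.~B. Hopkins, T.~Schramm, and L.~Trevisan.
Subexponential LPs approximate Max-Cut.
In {\em FOCS}, 2020. arXiv:1911.10304.

\bibitem[KORW08]{KORW}
G.~Kindler, R.~O'Donnell, A.~Rao, and A.~Wigderson.
Spherical cubes and rounding in high dimensions.
In {\em FOCS}, 2008.

\bibitem[KVV04]{KVV}
R.~Kannan, S.~Vempala, and A.~Vetta.
On clusterings: Good, bad and spectral.
{\em J. ACM}, 51(3), 2004.

\bibitem[MS15]{MS}
G.~Moshkovitz and A.~Shapira.
Decomposing a graph into expanding subgraphs.
arXiv:1502.00409, 2015.

\bibitem[SS15]{ShapiraSudakov}
A.~Shapira and B.~Sudakov.
Small complete minors above the extremal edge density.
{\em Combinatorica}, 35(1), 2015.

\bibitem[ST11]{ST}
D.~A. Spielman and S.-H. Teng.
Spectral sparsification of graphs.
{\em SIAM J. Comput.}, 40(4), 2011. arXiv:0808.4134.

\bibitem[SW19]{SW}
T.~Saranurak and D.~Wang.
Expander decomposition and pruning: Faster, stronger, and simpler.
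In {\em SODA}, 2019.

\bibitem[Tom24]{Tomon}
I.~Tomon.
Robust (rainbow) subdivisions and simplicial cycles.
{\em Advances in Combinatorics}, 2024.

\bibitem[Tre05]{Trevisan}
L.~Trevisan.
Approximation algorithms for unique games.
In {\em FOCS}, 2005.

\bibitem[Tro12]{Tropp}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
{\em Found. Comput. Math.}, 12(4), 2012.

\end{thebibliography}

\end{document}
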